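# The sharp approximation ratio of the sequential subspace projection method for supersymmetric tensors of even order

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The sequential subspace projection method (SSPM) of Hao, Cui and Dai searches for the largest and the smallest Z-eigenvalue of a supersymmetric tensor by optimizing exactly over 2-dimensional subspaces. Its convergence theory does not say how large the computed eigenvalues are. In this paper, we determine its worst-case approximation ratio for the largest magnitude Z-eigenvalue, for every fixed even order $m\ge4$. Suppose that SSPM is run in both directions from $R$ independent uniform points of the unit sphere in $\mathbb R^n$, where $\log(2R)\le n$. At any fixed confidence level, the ratio has the exact order $(\log(2R)/n)^{\gamma}$ with $\gamma=m(m-1)/(2m+2)$. The first iteration already guarantees this ratio, and we construct explicit tensors on which all further iterations fail to improve it. In contrast, solving the same subproblems along $O(\log\log n)$ power iterates guarantees the smaller exponent $(m-2)/2$. For $m=4$ and one initial point, the two ratios are $n^{-6/5}$ and $n^{-1}$.

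KEY WORDS: extreme Z-eigenvalue; supersymmetric tensor; subspace projection; approximation ratio; exact line search; random initial point

## 1. INTRODUCTION

The Z-eigenvalues of a tensor go back to Qi [1] and Lim [2]. Let $\mathcal A$ be a real supersymmetric tensor of order $m$ and dimension $n$, and write

$$f(\mathbf x)=\mathcal A\mathbf x^m,\qquad G(\mathbf x)=\mathcal A\mathbf x^{m-1}=\tfrac1m\nabla f(\mathbf x).$$

A number $\lambda$ is a Z-eigenvalue if $G(\mathbf x)=\lambda\mathbf x$ for some unit vector $\mathbf x$. The Z-eigenvalues are thus the critical values of $f$ on the unit sphere, and the largest of their magnitudes is

$$\rho(\mathcal A)=\max_{\|\mathbf x\|=1}|f(\mathbf x)|.$$

Computing $\rho(\mathcal A)$ is NP-hard [3]. It is therefore natural to judge an algorithm by the fraction of $\rho(\mathcal A)$ that it guarantees, that is, by its approximation ratio.

Several algorithms have been designed with this ratio in mind. He *et al.* [4] obtained the order $n^{-(m-2)/2}$ in polynomial time. So [5] improved it to $(\log n/n)^{(m-2)/2}$, which can also be reached by random sampling [6]. Bhattiprolu *et al.* [7] gave a trade-off between the ratio and the running time.

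The iterative methods used in practice have been studied from a different point of view. For the shifted power method [8], convergence to a second order critical point from almost every initial point was proved in [9]. Power iteration from a random point has been analyzed for a rank one tensor with Gaussian noise [10, 11]. Hao, Cui and Dai [12] proposed SSPM, which optimizes $f$ globally over the great circle determined by $\mathbf x_k$ and $G(\mathbf x_k)$. They proved that the residuals tend to zero, and that the values converge linearly if the iterates tend to a nondegenerate local maximizer. In their experiments, SSPM found the largest Z-eigenvalue more often than the power method. We know of no earlier bound on its approximation ratio.

Our aim is to find out how far the guarantees of [12] can be strengthened in this direction. The answer is governed by the exponent

$$\gamma=\frac{m(m-1)}{2(m+1)}=\frac{m-2}{2}+\frac1{m+1}. \tag{1.1}$$

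For every $m\ge3$, one iteration from a uniform random point achieves a ratio of order $n^{-\gamma}$. Our main result is that, for even $m\ge4$, infinitely many iterations achieve no more in the worst case. SSPM thus falls short of the ratio in [4] by the factor $n^{1/(m+1)}$. The loss comes from moving to the best point of each circle, since it disappears when the circles are generated by the power method.

Section 2 recalls SSPM and explains the idea of the example. The guarantees are proved in Section 3. The hard tensors are constructed and analyzed in Section 4. Section 5 gives the sharp ratio with restarts and treats the random phase of [12]. The last section lists the questions that remain.

## 2. SEQUENTIAL SUBSPACE PROJECTION METHOD

We fix the notation in Subsection 2.1. Subsection 2.2 is informal and is not used in the proofs.

### 2.1. Description of the method

For a unit vector $\mathbf x$, let $\mathcal C(\mathbf x)$ be the set of unit vectors in $\operatorname{span}\{\mathbf x,G(\mathbf x)\}$. The *ascending run* of SSPM from $\mathbf x_0$ is given by

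$$\mathbf x_{k+1}\in\arg\max\{f(\mathbf y):\mathbf y\in\mathcal C(\mathbf x_k)\},$$

and the *descending run* takes a minimizer instead. Each subproblem reduces to one polynomial equation of degree at most $m$ [12]. Ties may be broken arbitrarily, and we let the runs continue forever.

Let $\Lambda_k(\mathbf x_0)$ be the larger of the values of $|f|$ at the $k$-th iterates of the two runs. These numbers increase to a limit $\Lambda_\infty(\mathbf x_0)\le\rho(\mathcal A)$, which bounds the output under any stopping rule. Note that

$$\Lambda_1(\mathbf x_0)=\max_{\mathcal C(\mathbf x_0)}|f|.$$

### 2.2. A geometrical view of the example

Consider a term $t^m$ in one coordinate $t$, added to a background form of size $r^m$. At a random point, $t$ has size $\sigma=n^{-1/2}$. On the first circle it grows to about $\sigma^{m-1}/r^m$. The term stays below the background as long as this is smaller than $r$. The borderline $r^{m+1}=\sigma^{m-1}$ gives $r^m=n^{-\gamma}$.

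To keep the ascending run at this level, it is not enough to place a local maximizer near $\mathbf x_1$. SSPM searches whole great circles, so it escapes as soon as one residual, however short, points along the $t$-axis. We must control the *direction* of every residual. For this we use the zigzag of steepest descent with exact line search, studied for quadratic functions by Akaike [13]. The first iteration starts a zigzag in which a second coordinate $s$ dominates $t$ in every residual. A term $-s^m$ then hides $t^m$ on all later circles. In the descending run, $s$ and $t$ exchange their roles.

## 3. A GUARANTEE FOR ALL TENSORS

In this section, $m\ge3$ is arbitrary. Two inequalities are prepared in Subsection 3.1 and applied in Subsection 3.2.

### 3.1. Two polynomial inequalities

**Lemma 3.1**
Every unit vector $\mathbf x$ satisfies $\|G(\mathbf x)\|\le\max_{\mathcal C(\mathbf x)}|f|$.

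*Proof*
Put $\mathbf z=G(\mathbf x)-f(\mathbf x)\mathbf x$, which is orthogonal to $\mathbf x$. The claim is clear if $\mathbf z=0$. Otherwise, $\varphi(\theta)=f(\mathbf x\cos\theta+\mathbf z\sin\theta/\|\mathbf z\|)$ is a real trigonometric polynomial of degree at most $m$. Such polynomials satisfy the Bernstein–Szegő inequality $\varphi'^2+m^2\varphi^2\le m^2\max\varphi^2$ [14]. Apply it at $\theta=0$, where $\varphi=f(\mathbf x)$ and $\varphi'=m\|\mathbf z\|$. □

**Lemma 3.2**
For each $\delta\in(0,1)$, there is $c_\delta\in(0,1]$ with the following property. Let $P$ be a real form of degree $\nu\ge1$ on $\mathbb R^n$ with $|P(\mathbf v)|=1$ for some unit vector $\mathbf v$. Let $\mathbf x^1,\dots,\mathbf x^R$ be independent uniform unit vectors, where $\log(2R)\le n$. Then, with probability at least $1-\delta$,

$$\max_i|P(\mathbf x^i)|\ge\big(c_\delta\log(2R)/n\big)^{\nu/2}.$$

*Proof*
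Write $\mathbf x^i=\boldsymbol\zeta^i/\|\boldsymbol\zeta^i\|$ with standard Gaussian vectors $\boldsymbol\zeta^i$. On each line parallel to $\mathbf v$, the form $P$ is a polynomial of degree $\nu$ with leading coefficient $\pm1$. By Pólya's theorem [15], the real points at which such a polynomial has modulus at most $\tau^\nu$ form a set of length at most $4\tau$. Among sets of given length, the centered interval has the largest Gaussian measure. Conditioning on the components orthogonal to $\mathbf v$, we obtain

$$\Pr\Big(\max_i|P(\boldsymbol\zeta^i)|\le\tau^\nu\Big)\le\Pr(|Z|\le2\tau)^R,$$

where $Z$ is a standard normal variable.

Take $\tau=\alpha\sqrt{\log(2R)}$ with $\alpha\le1/2$. For large $R$, we have $\Pr(|Z|>2\tau)\ge R^{-2/3}$, so the right side is at most $\delta/2$. A small $\alpha=\alpha(\delta)$ gives the same bound for the finitely many remaining $R$. By Gaussian concentration, all the norms $\|\boldsymbol\zeta^i\|$ are at most $\sqrt n+\sqrt{2\log(2R/\delta)}\le C_\delta\sqrt n$, with probability at least $1-\delta/2$. The lemma follows by homogeneity. □

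### 3.2. Sequential subspace projection method with a power phase

The following variant searches $k$ circles before it makes a greedy move. For $k=1$, it searches only the first circle of SSPM.

**Algorithm 3.3**
Choose a unit vector $\mathbf x_0$ and an integer $k\ge1$.

Step 1. Put $\mathbf y_0=\mathbf x_0$ and $\mathbf y_{j+1}=G(\mathbf y_j)/\|G(\mathbf y_j)\|$ for $j<k$. If $G(\mathbf y_j)=0$, put $\mathbf y_{j+1}=\mathbf y_j$.

Step 2. Compute the maximum $M_k(\mathbf x_0)$ of $|f|$ over $\mathcal C(\mathbf y_0)\cup\dots\cup\mathcal C(\mathbf y_{k-1})$.

Step 3. Start the two runs of SSPM from a point at which this maximum is attained.

**Theorem 3.4**
Let $m\ge3$, $k\ge1$ and $\delta\in(0,1)$, and put

$$\nu_k=m(m-1)^k,\qquad \gamma_k=\frac{m-2}{2}+\frac{m-2}{\nu_k-2}.$$

For every tensor $\mathcal A$ and initial points as in Lemma 3.2, with probability at least $1-\delta$,

$$\max_iM_k(\mathbf x^i)\ge\big(c_\delta\log(2R)/n\big)^{\gamma_k}\rho(\mathcal A). \tag{3.2}$$

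In particular, since $M_1=\Lambda_1$ and $\gamma_1=\gamma$, the first iteration of SSPM satisfies this bound with the exponent (1.1).

*Proof*
Assume that $\rho(\mathcal A)=1$, and let $\mathbf v$ maximize $|f|$ on the sphere, so that $G(\mathbf v)=\pm\mathbf v$. Let $G^{k}$ be the $k$-fold composition of $G$. Then $P=f\circ G^{k}$ is a form of degree $\nu_k$ with $|P(\mathbf v)|=1$. By homogeneity,

$$P(\mathbf x_0)=f(\mathbf y_k)\prod_{j=0}^{k-1}\|G(\mathbf y_j)\|^{m(m-1)^{k-1-j}}.$$

Since $\mathbf y_k\in\mathcal C(\mathbf y_{k-1})$, Lemma 3.1 gives

$$|P(\mathbf x_0)|\le M_k(\mathbf x_0)^{1+(\nu_k-m)/(m-2)}=M_k(\mathbf x_0)^{(\nu_k-2)/(m-2)}.$$

Now apply Lemma 3.2 and use $\gamma_k=\nu_k(m-2)/(2\nu_k-4)$. □

*Remark 1*
Once $\nu_k-2\ge\log n$, which needs $k=O(\log\log n)$, the factor in (3.2) is at least $c(m,\delta)(\log(2R)/n)^{(m-2)/2}$. This matches the ratios of [4, 5] with one initial point and with $n$ initial points, respectively.

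*Remark 2*
Iterates of $G$ were used by Friedland [16] to bound $\rho(\mathcal A)$ from above. The exponent $(m-2)/2$ and the $\log\log n$ iteration count are familiar for power iteration under Gaussian noise [10, 11].

## 4. CONVERGENCE ANALYSIS ON A FAMILY OF HARD TENSORS

From now on, $m\ge4$ is even and $h=(m-2)/2$. The tensors are defined in Subsection 4.1. We follow the first iteration in Subsection 4.2 and all later ones in Subsection 4.3. In this section, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $m$.

### 4.1. The construction

Write the points of $\mathbb R^6$ as $\mathbf x=(\mathbf a,\mathbf w)$, with $\mathbf a=(a_1,a_2,a_3)$ and $\mathbf w=(p,s,t)$. Define

$$\begin{aligned}
E&=4(a_1^2-a_3^2)a_2^2,\qquad \ell_1=3a_1^2-a_2^2+a_3^2,\qquad \ell_2=a_1^2-a_2^2+3a_3^2,\\
W&=\ell_1^h\Big(\frac{p^2}{50}+s^2+\frac{t^2}2\Big)-\ell_2^h\Big(\frac{p^2}{50}+\frac{s^2}2+t^2\Big).
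\end{aligned}$$

Given a large $K>1$ and a small $\sigma>0$, put $r=(K\sigma^{m-1})^{1/(m+1)}$ and

$$F_\pm=r^mE\,\|\mathbf x\|^{m-4}-\frac{r^{m-2}}2W+\frac{t^m-s^m}m\pm25\sigma^{m-2}p^2\|\mathbf x\|^{m-2}. \tag{4.3}$$

These are forms of degree $m$ that are even in each variable.

**Example 4.1**
Let $N$ be a positive integer with $N/n$ small, and put $\sigma=\sqrt{N/n}$. Split the coordinates of $\mathbb R^n$ into six blocks of sizes $n_1,n_2,n_3,N,N,N$, where $n_1=n_3=\lfloor(n-3N)/6\rfloor$. Let $\mathcal A$ be the tensor whose form $f$ is $F_+$ evaluated at the six block norms.

Evaluating $f$ on the last two blocks shows that $\lambda_{\max}\ge1/m$ and $\lambda_{\min}\le-1/m$.

Each block of $G(\mathbf x)$ is a multiple of the same block of $\mathbf x$. Hence, SSPM never leaves the span of the six blocks of its initial point. In the orthonormal basis formed by the normalized blocks, it becomes SSPM for $F_+$ on $\mathbb R^6$, started from the vector of block norms. We shall see that this vector $\mathbf x_0=(\mathbf a_0,\mathbf w_0)$ typically satisfies

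$$\|\mathbf a_0-\bar{\mathbf a}\|\le\sigma,\qquad\|\mathbf w_0-\sigma(1,1,1)\|\le\sigma/K,\qquad\text{where }\bar{\mathbf a}=(1,2,1)/\sqrt6. \tag{4.4}$$

The exchange $a_1\leftrightarrow a_3$, $s\leftrightarrow t$ preserves (4.4) and turns $-F_+$ into $F_-$. It is therefore enough to study the ascending run for $F=F_\pm$, with either sign.

This run minimizes $\Phi=(r^m-F)/r^{m-2}$ on each circle. On the unit sphere,

$$\Phi=r^2(1-E)+\frac W2+\frac{s^m-t^m}{m\,r^{m-2}}\mp25\Big(\frac\sigma r\Big)^{m-2}p^2. \tag{4.5}$$

Extend $\Phi$ to be homogeneous of degree zero, and let $\mathbf g(\mathbf x)$ and $H(\mathbf x)$ be its gradient and Hessian. Then $\mathbf g(\mathbf x)\perp\mathbf x$, and the subspace of SSPM at $\mathbf x$ is $\operatorname{span}\{\mathbf x,\mathbf g(\mathbf x)\}$.

On the sphere, $E\le4a_1^2a_2^2\le1$, and $E=1$ only if $a_1^2=a_2^2=1/2$. Put

$$\mathbf x^*=\tfrac1{\sqrt2}(1,1,0,0,0,0),\qquad D=\operatorname{diag}\big(0,0,0,\tfrac1{50},1,\tfrac12\big),\qquad\mathbf q^*=\tfrac13(0,0,0,\pm2,-2,1).$$

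Note that $F(\mathbf x^*)=r^m$. Both $\ell_1$ and $\ell_2$ vanish at $\bar{\mathbf a}$, while $\ell_1=1$ and $\ell_2=0$ at $\mathbf x^*$.

### 4.2. The first iteration

The state that we want to reach depends on a small number $\xi>0$.

**Assumption 4.2**
The parameters satisfy $r\le\xi$ and $\sigma\le\xi r$. The unit vector $\mathbf x_1=(\mathbf a_1,\mathbf w_1)$ satisfies $\mathbf g(\mathbf x_1)\ne0$ and

$$\|\mathbf x_1-\mathbf x^*\|\le\xi,\qquad\|\mathbf w_1\|\le\xi r,\qquad\Big\|\frac{\mathbf g(\mathbf x_1)}{\|\mathbf g(\mathbf x_1)\|}-\mathbf q^*\Big\|\le\xi.$$

**Lemma 4.3**
For every $\xi>0$, there are $K$ and $\sigma_0>0$ such that, if $\sigma\le\sigma_0$ and (4.4) holds, then the first iterate or its negative satisfies Assumption 4.2.

*Proof*
We write $o(1)$ for quantities that tend to zero, uniformly in $\mathbf x_0$, when first $\sigma\to0$ and then $K\to\infty$. Put $\eta=r/K$, so that $\sigma^{m-1}=r^m\eta$. Since $1/2<(m-1)/(m+1)<1$, we have

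$$r=o(1),\qquad r^2=o(\sigma),\qquad\sigma=o(\eta),\qquad\eta=o(r).$$

To compute the tangential gradient of $F$ at $\mathbf x_0$, we drop the powers of $\|\mathbf x\|$ in (4.3), differentiate, and project. At $\mathbf x_0$, both $\ell_1$ and $\ell_2$ are $O(\sigma)$. The term containing $W$ therefore has gradient

$$O(r^{2h}\sigma^{h+1})=O\big((r^2/\sigma)^h\sigma^{m-1}\big)=o(r^m\eta).$$

Further, $\nabla E(\bar{\mathbf a})=c_0\bar{\mathbf b}$, where $\bar{\mathbf b}=(1,0,-1)/\sqrt2$ and $c_0=16/(3\sqrt3)$. With $\mathbf v=(\pm50,-1,1)$, the gradient before projection is

$$r^m\big(c_0\bar{\mathbf b}+o(1),\ \eta(\mathbf v+o(1))\big).$$

Its inner product with $\mathbf x_0$ is $o(r^m)$, because $\bar{\mathbf a}\perp\bar{\mathbf b}$. As $\|\mathbf w_0\|=o(\eta)$, the projection has the same form. Thus, the first circle is

$$\mathbf x(\theta)=\Big(\bar{\mathbf a}\cos\theta+\bar{\mathbf b}\sin\theta+o(1),\ \frac\eta{c_0}\big(\mathbf v\sin\theta+o(1)\big)\Big).$$

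On this circle, $\|\mathbf w\|=o(r)$, and hence

$$r^{-m}F(\mathbf x(\theta))=E(\bar{\mathbf a}\cos\theta+\bar{\mathbf b}\sin\theta)+o(1)$$

uniformly in $\theta$. The function on the right has maximum $1$. It attains this value only for $\theta\equiv\pi/6\pmod\pi$, where the argument of $E$ is $\pm(1,1,0)/\sqrt2$. After a change of sign if necessary,

$$\mathbf x_1=\mathbf x^*+o(1),\qquad\mathbf w_1=\frac\eta{2c_0}(\mathbf v+o(1)).$$

Finally, differentiate the right side of (4.5) at $\mathbf x_1$. The $\mathbf a$-component and the radial component are $O(r^2)=o(\eta)$. The $\mathbf w$-component is $\operatorname{diag}(\frac1{50},1,\frac12)\mathbf w_1+o(\eta)$. Therefore,

$$\mathbf g(\mathbf x_1)=\frac\eta{2c_0}\Big(\big(0,0,0,\pm1,-1,\tfrac12\big)+o(1)\Big),$$

and the direction of this vector is $\mathbf q^*+o(1)$. □

### 4.3. The later iterations

In the next three lemmas, Assumption 4.2 holds with $\xi$ sufficiently small in terms of $m$.

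**Lemma 4.4**
There are constants $d\ge d'>0$, depending only on $m$, with the following properties. For unit vectors in

$$U=\{\mathbf x:\|\mathbf x-\mathbf x^*\|\le d,\ \|\mathbf w\|\le dr\},$$

we have

$$c\big(r^2\|\mathbf x-\mathbf x^*\|^2+\|\mathbf w\|^2\big)\le\Phi(\mathbf x)\le C\big(r^2\|\mathbf x-\mathbf x^*\|^2+\|\mathbf w\|^2\big), \tag{4.6}$$

$$\|\mathbf g(\mathbf x)\|\ge c\big(r^2\|\mathbf x-\mathbf x^*\|+\|\mathbf w\|\big), \tag{4.7}$$

$$\|H(\mathbf x)-D\|\le C\Big(\xi+\|\mathbf x-\mathbf x^*\|+\frac{\|\mathbf w\|^2}{r^2}\Big),\qquad\|\nabla^3\Phi(\mathbf x)\|\le C\Big(1+\frac{\|\mathbf w\|}{r^2}\Big). \tag{4.8}$$

Moreover, $\Phi\ge0$ at every unit vector with $\|\mathbf w\|\le d'r$.

*Proof*
Near $\mathbf x^*$, use the coordinates $(\mathbf b,\mathbf w)$ on the sphere, where $\mathbf b=((a_1-a_2)/\sqrt2,\,a_3)$. The function $1-E$ is even in $\mathbf w$, and

$$1-E=4\|\mathbf b\|^2+2\|\mathbf w\|^2+O(\|(\mathbf b,\mathbf w)\|^3).$$

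Put $D_0=\operatorname{diag}(\frac1{50},1,\frac12)$. For small $d$,

$$W=\mathbf w^TD_0\mathbf w+O(d)\|\mathbf w\|^2\ge\|\mathbf w\|^2/100\qquad\text{whenever }\|\mathbf x-\mathbf x^*\|\le d. \tag{4.9}$$

In $U$, the last two terms of (4.5) are $O(d+\xi)\|\mathbf w\|^2$. This proves (4.6). Differentiating in the same coordinates gives

$$\partial_{\mathbf w}\Phi=D_0\mathbf w+O(d+\xi)\|\mathbf w\|,\qquad\partial_{\mathbf b}\Phi=8r^2\mathbf b+O(d)\big(r^2\|\mathbf b\|+\|\mathbf w\|\big),$$

which proves (4.7) for small $d$ and $\xi$.

For (4.8), extend each term of (4.5) with degree zero. The second term has Hessian $D$ at $\mathbf x^*$ and bounded third derivatives. The derivatives of the first and fourth terms, up to order three, are $O(\xi^2)$. For $j=2,3$, the $j$-th derivatives of the third term are $O(\|\mathbf w\|^{m-j}/r^{m-2})$. Since $m\ge4$ and $\|\mathbf w\|\le r$, (4.8) follows.

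For the last claim, we may assume by evenness that $\mathbf a\ge0$. If $\|\mathbf x-\mathbf x^*\|\le d$, use (4.6). Otherwise, $1-E\ge c$, and the other terms of (4.5) are $O(\|\mathbf w\|^2)$. A small $d'$ then suffices. □

By (4.6), $\Phi(\mathbf x_1)=O(\xi^2r^2)$. Consequently, every unit vector $\mathbf x\in U$ with $\Phi(\mathbf x)\le\Phi(\mathbf x_1)$ satisfies

$$\|\mathbf x-\mathbf x^*\|=O(\xi),\qquad\|\mathbf w\|=O(\xi r),\qquad H(\mathbf x)=D+O(\xi). \tag{4.10}$$

The next lemma gives a condition under which the global search on a circle produces only a short step. We write $q_s$ and $q_t$ for the last two coordinates of a vector $\mathbf q$.

**Lemma 4.5**
Let $\mathbf x\in U$ be a unit vector with $\Phi(\mathbf x)\le\Phi(\mathbf x_1)$ and $\mathbf g=\mathbf g(\mathbf x)\ne0$. Suppose that $\mathbf q=\mathbf g/\|\mathbf g\|$ satisfies

$$|q_s|\ge0.4,\qquad|q_t|\le0.6|q_s|.$$

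Put $\mathbf x(\theta)=\mathbf x\cos\theta-\mathbf q\sin\theta$. Every global minimizer of $\Phi$ on this circle equals $\pm\mathbf x(\hat\theta)$, where

$$\hat\theta=O(\xi r),\qquad\tfrac12\|\mathbf g\|\le\hat\theta\le10\|\mathbf g\|,\qquad\Phi(\mathbf x)-\Phi(\mathbf x(\hat\theta))\ge\tfrac1{80}\|\mathbf g\|^2. \tag{4.11}$$

The arc $0\le\theta\le\hat\theta$ lies in $U$.

*Proof*
Since $\Phi$ is even, it suffices to consider $|\theta|\le\pi/2$. Suppose that $|\sin\theta|\ge20\|\mathbf w\|$. Then $\|\mathbf w\|\le|q_s\sin\theta|/8$, so the coordinates of $\mathbf x(\theta)$ satisfy

$$|s(\theta)|\ge0.875\,|q_s\sin\theta|,\qquad|t(\theta)|\le0.725\,|q_s\sin\theta|.$$

Hence, $s(\theta)^m-t(\theta)^m\ge c\sin^m\theta$. We distinguish two cases.

If $|\theta|\le d/2$, then (4.9) applies at $\mathbf x(\theta)$. The first and third terms of (4.5) are nonnegative, and the fourth is $O(\xi^2)\|\mathbf w(\theta)\|^2$. So $\Phi(\mathbf x(\theta))\ge c\|\mathbf w(\theta)\|^2$, which is at least a constant times $\sin^2\theta$.

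If $|\theta|>d/2$, the third term is at least $cr^{2-m}$ and the others are bounded. As $r\le\xi$, we obtain $\Phi(\mathbf x(\theta))\ge1$.

Thus, $\Phi(\mathbf x(\theta))\ge c\sin^2\theta$ whenever $|\sin\theta|\ge20\|\mathbf w\|$. Since $\Phi(\mathbf x)=O(\xi^2r^2)$ and $\|\mathbf w\|=O(\xi r)$, every minimizing angle satisfies $|\hat\theta|=O(\xi r)$.

The arc between $0$ and $\hat\theta$ therefore lies in $U$, and $H=D+O(\xi)$ on it. On this arc, $\varphi(\theta)=\Phi(\mathbf x(\theta))$ satisfies

$$\varphi''(\theta)=\mathbf x'(\theta)^TH(\mathbf x(\theta))\,\mathbf x'(\theta)=\mathbf q^TD\mathbf q+O(\xi)\in[0.1,\,2].$$

Together with $\varphi'(0)=-\|\mathbf g\|$ and $\varphi'(\hat\theta)=0$, this gives the bounds on $\hat\theta$. It also gives $\varphi(0)-\varphi(\hat\theta)\ge0.05\,\hat\theta^2\ge\|\mathbf g\|^2/80$. □

It remains to show that the condition on $\mathbf q$ holds forever. For a quadratic function, the variance of the spectral distribution of the normalized gradient does not decrease under exact line search [13]. We prove that here it can decrease only by a small total amount. The errors are summed by the standard length estimate of Łojasiewicz, as in [17].

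**Lemma 4.6**
With suitable choices of signs, the ascending run from $\mathbf x_1$ stays in $U$ and converges to $\mathbf x^*$.

*Proof*
Let $\Phi_k$, $\mathbf g_k$ and $H_k$ be the values at $\mathbf x_k$, and define

$$\mathbf q_k=\frac{\mathbf g_k}{\|\mathbf g_k\|},\qquad\mu_k=\mathbf q_k^TH_k\mathbf q_k,\qquad\beta_k=\|(H_k-\mu_kI)\mathbf q_k\|,\qquad\omega_k=\|\mathbf g_k\|+\frac{\|\mathbf g_k\|^2}{r^2}.$$

We prove by induction that

$$\mathbf x_k\in U,\qquad\mathbf g_k\ne0,\qquad\beta_k^2\ge0.212,\qquad|q_{k,t}|\le0.6|q_{k,s}|. \tag{4.12}$$

The vector $\mathbf q^*$ puts the weights $4/9,\,4/9,\,1/9$ on the eigenvalues $1/50,\,1,\,1/2$ of $D$. This distribution has variance $0.2134\ldots$, so $\beta_1^2\ge0.213$. Since $|q_t^*|=|q_s^*|/2$, (4.12) holds for $k=1$. Assume that it holds up to the index $k$.

First, we check that the step is short. Since $0\preceq D\preceq I$, we have $D^2\preceq D$, and (4.10) gives $\beta_k^2\le\mu_k(1-\mu_k)+O(\xi)$. Hence, $\mu_k(1-\mu_k)\ge0.21$, that is,

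$$0.3\le\mu_k\le0.7. \tag{4.13}$$

On the other hand, $\mu_k\le0.02+1.18\,q_{k,s}^2+O(\xi)$, so $|q_{k,s}|\ge0.4$. Lemma 4.5 applies at this index, as it does at the earlier ones. We may therefore take

$$\mathbf x_{k+1}=\mathbf x_k\cos\theta_k-\mathbf q_k\sin\theta_k\in U,$$

with $\theta_k$ as in (4.11). In particular, $\omega_k=O(\xi)$.

Second, we compute the new direction. By (4.7) and (4.11), we have $\|\mathbf w\|=O(\|\mathbf g_k\|)$ along the arc from $\mathbf x_k$ to $\mathbf x_{k+1}$. By (4.8), $H=H_k+O(\omega_k)$ there. The tangent of the arc is $-\mathbf q_k+O(\theta_k)$, and integration gives

$$\mathbf g_{k+1}=\mathbf g_k-\theta_k\big(H_k\mathbf q_k+O(\omega_k)\big).$$

The vector $\mathbf g_{k+1}$ is orthogonal both to $\mathbf x_{k+1}$ and to the tangent of the circle at $\mathbf x_{k+1}$. It is therefore orthogonal to $\mathbf q_k$. Taking the inner product with $\mathbf q_k$ gives $\|\mathbf g_k\|=\theta_k(\mu_k+O(\omega_k))$, and so

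$$\mathbf g_{k+1}=-\theta_k\big((H_k-\mu_kI)\mathbf q_k+O(\omega_k)\big).$$

Since $\beta_k>0.46$, we conclude that $\mathbf g_{k+1}\ne0$ and

$$\beta_k\mathbf q_{k+1}=-(H_k-\mu_kI)\mathbf q_k+O(\omega_k). \tag{4.14}$$

By (4.10), (4.13) and (4.14),

$$\beta_k|q_{k+1,s}|\ge0.3|q_{k,s}|-O(\xi),\qquad\beta_k|q_{k+1,t}|\le0.2|q_{k,t}|+O(\xi)\le0.12|q_{k,s}|+O(\xi).$$

As $|q_{k,s}|\ge0.4$, the last inequality of (4.12) holds for $k+1$.

Third, we bound the variance. Using $\mathbf q_k\perp\mathbf q_{k+1}$, the symmetry of the Hessian and (4.14), we obtain

$$\beta_{k+1}\ge|\mathbf q_k^TH_{k+1}\mathbf q_{k+1}|\ge|\mathbf q_{k+1}^T(H_k-\mu_kI)\mathbf q_k|-O(\omega_k)\ge\beta_k-O(\omega_k). \tag{4.15}$$

For $j\le k$, (4.6) and (4.7) give $\|\mathbf g_j\|\ge cr\sqrt{\Phi_j}$. By (4.11),

$$\sqrt{\Phi_j}-\sqrt{\Phi_{j+1}}\ge\frac{\|\mathbf g_j\|^2}{160\sqrt{\Phi_j}}\ge\frac{cr}{160}\|\mathbf g_j\|.$$

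Summing this inequality and the last inequality of (4.11), we find

$$\sum_{j=1}^k\omega_j\le\frac{C\sqrt{\Phi_1}}r+\frac{80\,\Phi_1}{r^2}=O(\xi), \tag{4.16}$$

with a constant independent of $k$. Now (4.15) gives $\beta_{k+1}\ge\beta_1-O(\xi)$, so $\beta_{k+1}^2\ge0.212$. The induction is complete.

By (4.16), $\mathbf g_k\to0$. Then (4.7) shows that $\mathbf x_k\to\mathbf x^*$. □

**Theorem 4.7**
For every even $m\ge4$, there are constants $K$ and $c_1>0$ such that the following holds whenever $1\le N\le c_1n$. The tensor of Example 4.1 has $\lambda_{\max}\ge1/m$ and $\lambda_{\min}\le-1/m$. From a uniform initial point, with probability at least $1-12e^{-c_1N}$, the ascending and descending runs of SSPM converge up to signs to Z-eigenvectors with the Z-eigenvalues $r^m$ and $-r^m$, respectively, where

$$r^m=K^{m/(m+1)}(N/n)^\gamma.$$

*Proof*
Fix $\xi$ small enough for Lemmas 4.4–4.6, and then choose $K$ and $\sigma_0$ by Lemma 4.3. If $c_1\le\sigma_0^2$, these lemmas and the reductions of Subsection 4.1 prove the claim for every initial point whose block norms satisfy (4.4).

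To estimate the probability of (4.4), generate the initial point from a standard Gaussian vector. The norm of a block of size $j$ differs from $\sqrt j$ by more than $1+u$ with probability at most $2e^{-u^2/2}$. Take $u=\alpha\sqrt N$ with $\alpha=1/(20K)$, and let $c_1\le\alpha^2/2$. We may assume that $u\ge1$, since otherwise the probability bound is trivial.

With probability at least $1-12e^{-c_1N}$, the vector of block norms divided by $\sqrt n$ is then within $5\alpha\sigma$ of the unit vector

$$\big(\sqrt{n_1/n},\sqrt{n_2/n},\sqrt{n_3/n},\sigma,\sigma,\sigma\big)=\big(\bar{\mathbf a}+O(\sigma^2),\sigma,\sigma,\sigma\big).$$

Normalization at most doubles this distance. Hence, (4.4) holds if $c_1$ is small enough. □

*Remark 3*
Adding $2r^m\|\mathbf x\|^m$ to $f$ does not change the iterates. With the probability in Theorem 4.7, the descending run then sees only positive values, although $\lambda_{\min}\le2r^m-1/m$, which is negative for small $N/n$. The example thus also defeats the test for positive definiteness in [12, Subsection 5.4].

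## 5. EFFICIENCY OF THE GLOBALIZATION STRATEGIES

Two ways of improving SSPM are to restart it and to add a random phase. We consider them in this order.

### 5.1. The sharp ratio with restarts

**Theorem 5.1**
Let $m\ge4$ be even and $\delta\in(0,1)$. There are constants $c,C>0$, depending only on $m$ and $\delta$, with the following property. Let $n\ge2$ and $\log(2R)\le n$, and let $\mathbf x^1,\dots,\mathbf x^R$ be independent uniform unit vectors in $\mathbb R^n$.

(a) For every tensor $\mathcal A$, with probability at least $1-\delta$,
$$\max_i\Lambda_1(\mathbf x^i)\ge c\Big(\frac{\log(2R)}n\Big)^\gamma\rho(\mathcal A).$$

(b) There is a nonzero tensor $\mathcal A$, depending only on $m,n,R,\delta$, such that with probability at least $1-\delta$,
$$\max_i\Lambda_\infty(\mathbf x^i)\le C\Big(\frac{\log(2R)}n\Big)^\gamma\rho(\mathcal A).$$

*Proof*
Part (a) is Theorem 3.4 with $k=1$. For (b), take $N=\lceil c_1^{-1}\log(12R/\delta)\rceil$, which is at most a constant times $\log(2R)$. If $N\le c_1n$, apply Theorem 4.7 to each initial point, and use the union bound and $\rho(\mathcal A)\ge1/m$. Otherwise, $\log(2R)/n$ is bounded below by a positive constant, and (b) follows from $\Lambda_\infty\le\rho(\mathcal A)$. □

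*Remark 4*
For even $m\ge4$, SSPM needs $\exp\big(\Theta(n^{2/(m(m-1))})\big)$ initial points to guarantee the ratio $n^{-(m-2)/2}$. For $m=4$, this is $\exp(\Theta(n^{1/6}))$. Algorithm 3.3 reaches a ratio of the same order from one initial point.

### 5.2. The random phase

When SSPM stalls at a point $\mathbf x$, Algorithm 3.2 of [12] searches $\operatorname{span}\{\mathbf x,\mathbf u\}$, where $\mathbf u$ is a normalized uniform vector from $[0,1]^n$. We analyze this search at the exact limit of a run.

**Proposition 5.2**
In Theorem 4.7, let $c_1$ be small enough, condition on (4.4), and let $\mathbf x_\infty$ be the limit of either run. Let $\mathbf u$ be independent of the initial point, and either uniform on the sphere or a normalized uniform vector from $[0,1]^n$. Then the probability that $\operatorname{span}\{\mathbf x_\infty,\mathbf u\}$ contains a unit vector with $|f|>r^m$ is at most $C\exp(-cn^{2/(m+1)})$, where $c,C>0$ depend only on $m$.

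*Proof*
Let $\Pi$ be the projection on the last $3N$ coordinates. The last claim of Lemma 4.4, applied to both $F_+$ and $F_-$, shows that $|f(\mathbf y)|\le r^m$ for every unit vector with $\|\Pi\mathbf y\|\le d'r$. We have $\Pi\mathbf x_\infty=0$. It therefore suffices that

$$|\mathbf u^T\mathbf x_\infty|\le1/2\qquad\text{and}\qquad\|\Pi\mathbf u\|\le d'r/2.$$

Up to sign, $\mathbf x_\infty$ is the normalized sum of the directions of two large blocks of the initial point. These directions are uniform and independent of the block norms. Hence, the first inequality fails with probability at most $Ce^{-cn}$.

For small $c_1$, we have $\sqrt3\,\sigma\le d'r/4$. If $\mathbf u$ is uniform on the sphere, then $\|\Pi\mathbf u\|$ has mean at most $\sqrt3\,\sigma$. By concentration on the sphere, the second inequality fails with probability at most $Ce^{-cnr^2}$. For the cube, Hoeffding's inequality shows that the vector before normalization has squared norm at least $n/4$, except with probability $e^{-cn}$. In that case, $\|\Pi\mathbf u\|\le2\sqrt3\,\sigma\le d'r/2$.

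Finally, $nr^2\ge n\sigma^{2(m-1)/(m+1)}\ge n^{2/(m+1)}$. □

## 6. CONCLUSIONS AND DISCUSSIONS

For every fixed even order $m\ge4$, we have determined the worst-case approximation ratio of SSPM with uniform random initial points, up to constant factors and including its dependence on the number of restarts. The ratio is fixed by the first iteration. Since $\gamma_2<\gamma_1$, searching the circles of just two power iterates gives an asymptotically better guarantee than running SSPM to convergence. A short power phase is therefore an inexpensive safeguard.

Our results are asymptotic in $n$. The constants in the example have not been optimized, and we make no claim about tensors of the sizes tested in [12].

Two questions remain open. For odd $m$, Theorem 3.4 holds, but we do not know the exact exponent of SSPM. Our construction hides large positive values behind large negative ones on the same circle, which an odd form cannot do. We also do not know the exponent for subspaces that retain earlier iterates, because these break the zigzag used in Lemma 4.6.
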